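# Learning Arbitrary Approval Elections with Many Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a mixture of $K$ independent approval models (IAMs) to votes that come from an arbitrary distribution. The error of a model is the average Hamming distance between its votes and the real ones, under an optimal matching. For each fixed $\gamma>0$, we give an algorithm that is polynomial in both $K$ and the number $m$ of candidates and finds a $K$-component mixture with error $O(\mathrm{OPT}+K^\gamma\sqrt{\ell})+\varepsilon$. Here $\mathrm{OPT}$ is the error of the best such mixture and $\ell$ is the average vote length. We need no assumptions on the separation or weights of the components, and every vote may deviate from the model. The running time is $m^{O(1/\gamma)}\mathrm{poly}(K/\varepsilon)$, and we prove a statistical query lower bound with the same dependence on $\gamma$. The algorithm also applies to Hamming and resampling mixtures, and it extends to ordinal elections, where it competes with mixtures of any number of Mallows and Plackett–Luce models.

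## 1 Introduction

We ask whether a mixture of many simple statistical cultures can be fitted, efficiently and with a guarantee, to an election that no such mixture generated. The question comes from the work of Faliszewski et al. [11], who fitted mixtures of IAMs to real participatory budgeting data. (In an IAM, each candidate is approved independently, with its own probability.) They evaluated a model by matching its votes to real ones and averaging the Hamming distances, and they compared the result to a *baseline*, obtained in the same way from two real samples. Most of their elections required several components, and some were fitted poorly by all the models. As their mixture algorithms have no approximation guarantees, they could not tell whether the models or the algorithms were at fault.

More formally, we receive independent votes from an unknown distribution $P$ over approval ballots with $m$ candidates. Let $\ell$ be the expected number of approvals in a vote. For a model $M$, let $W(P,M)$ be the Wasserstein distance between $P$ and $M$ under the Hamming metric. This is exactly the supremum, over all sizes of the evaluation sample, of the amount by which the distance used in [11] exceeds its baseline (Proposition 2.1). Let $\mathrm{OPT}_K$ be the smallest value of $W(P,M)$ over all mixtures of $K$ IAMs. Our main result is as follows.

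**Theorem 1.1.** *There is an algorithm that, given $K$, an even integer $t\ge2$, $\varepsilon\in(0,1)$, and access to votes from an arbitrary distribution $P$, runs in time $m^{O(t)}\mathrm{poly}(K/\varepsilon)$ and outputs a mixture $\widehat M$ of at most $K$ IAMs such that*
$$\mathbb E\,W(P,\widehat M)\le O\big(\mathrm{OPT}_K+\sqrt t\,K^{2/t}\sqrt{\ell}\,\big)+\varepsilon .$$
*The hidden constants are absolute. The same holds if, both in $\widehat M$ and in $\mathrm{OPT}_K$, we restrict the components to Hamming models, resampling models, or $s$-parameter IAMs.*

For comparison, replaying the sample or clustering it around $K$ ballots leaves an error of order $\ell$, even for $\frac12$-impartial culture. With constant $t$, our algorithm is polynomial and its additive error is $O(K^\gamma\sqrt\ell)$, where $\gamma=2/t$. With $t=\Theta(\log K)$, it is quasi-polynomial and the additive error is $O(\sqrt{\ell\log K})$.

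The additive term is a computational obstacle rather than a statistical one. With unlimited time, polynomially many votes suffice to remove it. Yet we show that statistical query algorithms with tolerance $m^{-O(t)}$ and polynomially many queries must incur error $K^{\Omega(1/t)}\sqrt m$, even when $\mathrm{OPT}_K$ is far smaller (Theorem 5.1).

Our analysis has three further consequences:

1. We can replace $\ell$ by the baseline distance, up to a logarithmic term. So, if our model exceeds the baseline by much more than $K^\gamma$ times its square root, then no $K$-component mixture fits well (Corollary 4.5).
2. The algorithm approximately recovers the components of *every* mixture that fits $P$ well (Theorem 4.1).
3. We can learn ordinal elections under the swap distance (Theorem 6.1).

The main difficulty is that each vote may differ from the model on many more than $\sqrt\ell$ candidates, so the real votes need not contain any group with small moments. We use a single convex program that pairs up the voters fractionally and splits the difference within each pair into two parts. One part is charged by its $\ell_1$ norm and accounts for the misfit. The other is charged through its $t$-th moments and accounts for the randomness of the components. Only the second part incurs a loss that depends on $K$.

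**Related Work.** IAMs are binary product distributions. Their mixtures can be learned in total variation distance in time $(m/\varepsilon)^{O(K^3)}$ [12], later improved to $O_K((m/\varepsilon)^{O(K^2)})$ [4]. Other algorithms require separation or incoherence [13, 17]. All these results assume that the model is exactly correct. Robustness to outliers was studied for one or two components [1, 6]. For ordinal elections, polynomial-time algorithms are known for mixtures of a constant number of Mallows models [20, 21]. For exact mixtures of spherical Gaussians, Do and Dao [10] recently gave a density estimator that is polynomial in $K$.

The closest results to ours are the clustering and list-decoding algorithms of Hopkins and Li [15], Kothari et al. [19], and Diakonikolas et al. [9]. They locate components of non-negligible weight up to Euclidean error $K^{O(1/t)}$, but they rely on a part of the sample being uncorrupted. Perturbations of all the samples were studied for estimating a single distribution with bounded moments [22, 24]. To our knowledge, no earlier algorithm tolerates such perturbations of a mixture within a constant factor and in time polynomial in $K$.

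We borrow several ideas. Sum-of-squares moment bounds for clustering come from [15, 19], and imposing them on differences of pairs comes from [7]. Steinhardt et al. [25] rebuild each point as a spread-out average of other points. Our constraint on the pairing is that of the $K$-median linear program [3]. The lower bound follows the moment-matching approach of [8].

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and assume that $m\ge2$. For a vector or a tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=1$.

**Elections.** To handle approval and ordinal elections together, we let a *vote* assign a score $S_c\in\{0,\dots,b\}$ to each candidate $c\in[m]$. Approval votes correspond to $b=1$; larger values are needed only in Section 6. We set $N=mb$ and identify a vote with the vector $x\in\{0,1\}^N$ in which $x_{c,r}=1$ if and only if $S_c\ge r$. Then
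$$\mathrm{ham}(x,x')=\|x-x'\|_1=\textstyle\sum_c|S_c-S'_c| .$$
An *election* is a list of votes, and a *culture* is a distribution over votes.

**Evaluation Metrics.** For cultures $P$ and $Q$, the distance $W(P,Q)$ is the minimum of $\mathbb E\,\mathrm{ham}(x,y)$ over all couplings of $x\sim P$ and $y\sim Q$. By duality, it is the maximum of $\mathbb E_PF-\mathbb E_QF$ over all functions $F$ that are $1$-Lipschitz with respect to $\mathrm{ham}$.

Following [11], for two elections with $q$ votes each, $\text{va-ham}$ is the smallest average Hamming distance over all perfect matchings between their votes. The *absolute distance* $\mathrm{abs}_q(P,Q)$ is the expected value of $\text{va-ham}$ for independent $q$-vote samples from $P$ and $Q$. The *baseline* is $\mathrm{base}_q(P)=\mathrm{abs}_q(P,P)$, and the *relative distance* is $\mathrm{abs}_q(P,Q)/\mathrm{base}_q(P)$.

**Proposition 2.1.** *We have $W(P,Q)=\sup_q\big(\mathrm{abs}_q(P,Q)-\mathrm{base}_q(P)\big)$.*

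*Proof.* Couple the sample from $Q$, vote by vote and optimally, with a second sample from $P$. The triangle inequality gives $\mathrm{abs}_q(P,Q)\le\mathrm{base}_q(P)+W(P,Q)$. Further, $\text{va-ham}$ is the distance $W$ between the empirical distributions. Hence $\mathrm{abs}_q(P,Q)\to W(P,Q)$ and $\mathrm{base}_q(P)\to0$ as $q\to\infty$. ∎

**Pseudoexpectations.** Let $t$ be even. A *pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on the functions of $v\in\{-1,1\}^N$ of degree at most $t$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le t/2$. Evaluation at a fixed point $v$ is an example. We use two standard facts.

- **(P1)** For each tensor $T$ of order $t$, we have $\tilde{\mathbb E}\langle T,v^{\otimes t}\rangle\le\|T\|_1$. Indeed, each monomial of degree $t$ is a product $fg$ of two monomials of degree $t/2$, and $0\le\tilde{\mathbb E}(f\pm g)^2=2\pm2\tilde{\mathbb E}fg$.
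- **(P2)** The function $h\mapsto\tilde{\mathbb E}\langle v,h\rangle^t$ is nonnegative and convex. Indeed, its second derivative in direction $w$ is $t(t-1)\tilde{\mathbb E}\big(\langle v,h\rangle^{t/2-1}\langle v,w\rangle\big)^2$.

## 3 Independent Score Model

An *independent score model* (ISM) is a culture $D$ in which the scores of the candidates are independent. For $b=1$, these are exactly the IAMs. An ISM is determined by its *mean vector* $p=\mathbb E_Dx$, and each convex combination of votes is the mean vector of some ISM.

We can generate votes from all ISMs at once, by drawing a uniform $U_c\in[0,1]$ for each candidate and setting $x_{c,r}=1$ if $U_c\le p_{c,r}$. Hence ISMs with mean vectors $p$ and $p'$ are at distance at most $\|p-p'\|_1$.

Consider a mixture $M$ with weights $\alpha_k$ and mean vectors $p_k$, and a mixture $M'$ with weights $\alpha'_l$ and mean vectors $p'_l$. Their *component distance* $\Delta(M,M')$ is the minimum of $\mathbb E\|p_k-p'_l\|_1$ over all couplings of $k\sim\alpha$ and $l\sim\alpha'$. It satisfies the triangle inequality, and
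$$W(M,M')\le\Delta(M,M').\tag{1}$$

We call a family $\mathcal F$ of ISMs *tractable* if, given a convex combination $z$ of votes, we can find in polynomial time a member of $\mathcal F$ whose mean vector is $\ell_1$-closest to $z$. All the families studied in [11] are tractable:

- For all IAMs, or all ISMs, we take $z$ itself.
- An $s$-parameter IAM uses at most $s$ distinct probabilities; $s=1$ gives impartial culture and $s=2$ gives the resampling model. Here we solve the $s$-median problem on the line by dynamic programming.
- A Hamming model uses the probabilities $\frac12\pm\delta$ for some $\delta\in[0,\frac12]$. We take the signs of the numbers $z_c-\frac12$ and let $\delta$ be the median of their absolute values.

The *diversity* of an ISM $D$ is $d(D)=\mathbb E\,\mathrm{ham}(y,y')$, where $y,y'\sim D$ are independent. For a mixture with components $D_k$, we let $d(M)=\sum_k\alpha_kd(D_k)$. The next two lemmas show that diversity controls the moments of an ISM and that the baseline controls diversity.

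**Lemma 3.1.** *Let $t$ be even, let $D$ be an ISM with diversity $d\ge tb$, and let $y,y'\sim D$ be independent. Then $\|\mathbb E(y-y')^{\otimes t}\|_1\le(2tbd)^{t/2}$.*

*Proof.* Split $y-y'$ into blocks, one for each candidate $c$, and let $L_c\le b$ be the $\ell_1$ norm of the block of $c$. The blocks are independent and symmetric. Thus an entry of the tensor vanishes unless each candidate occurs an even number of times among its $t$ indices. For a fixed sequence $c_1,\dots,c_t$ of candidates, the absolute values of the corresponding entries sum to at most $\mathbb E[L_{c_1}\cdots L_{c_t}]$.

A sequence with even multiplicities is constant on the pairs of some perfect matching of $[t]$, and there are at most $t^{t/2}$ such matchings. So the norm is at most $t^{t/2}\,\mathbb EY^{t/2}$, where $Y=\sum_cL_c^2$.

We have $Y\le b^2+(Y-L_c^2)$, and $Y-L_c^2$ is independent of $L_c$. Hence, for $a\ge0$ and each integer $j\ge1$,
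$$\mathbb E(Y+a)^j=a\,\mathbb E(Y+a)^{j-1}+\sum_c\mathbb E\big[L_c^2(Y+a)^{j-1}\big]\le(a+\mathbb EY)\,\mathbb E(Y+a+b^2)^{j-1}.$$
Iterating and using $\mathbb EY\le bd$, we obtain $\mathbb EY^{t/2}\le(bd+tb^2/2)^{t/2}\le(2bd)^{t/2}$. ∎

**Lemma 3.2.** *For each approval culture $P$, each mixture $M$ of IAMs, and each $q\ge1$,*
$$d(M)\le4\big(\mathrm{base}_q(P)+\ln q+W(P,M)\big).$$

*Proof.* Let $D$ be an IAM, let $y\sim D$, and let $w$ be a fixed vote. Then $\mathrm{ham}(y,w)$ is a sum of independent Bernoulli variables. By the triangle inequality, its mean is at least $d(D)/2$. Thus
$$\mathbb Ee^{-\mathrm{ham}(y,w)}\le e^{-(1-1/e)d(D)/2}\le e^{-d(D)/4}.$$
Summing over any $q$ votes $w_1,\dots,w_q$ and applying Jensen's inequality gives $\mathbb E\min_j\mathrm{ham}(y,w_j)\ge d(D)/4-\ln q$.

We average this over the components of $M$. The minimum is $1$-Lipschitz in $y$, so
$$\mathbb E_{x\sim P}\min_j\mathrm{ham}(x,w_j)\ge d(M)/4-\ln q-W(P,M).$$
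Finally, let the $w_j$ be the second sample in the definition of $\mathrm{base}_q(P)$. Each vote of the first sample is matched to one of them, which proves the claim. ∎

## 4 Learning Algorithm

In this section we prove the following result, from which Theorem 1.1 follows. Throughout, we let $\lambda=\sqrt{2t}\,K^{2/t}$.

**Theorem 4.1.** *Let $\mathcal F$ be a tractable family of ISMs. There is an algorithm that, given $K$, an even $t\ge2$, and $\varepsilon\in(0,1)$, draws $O(K^5N^{2t}/\varepsilon^2)$ votes from an arbitrary culture $P$, runs in time $N^{O(t)}\mathrm{poly}(K/\varepsilon)$, and outputs a mixture $\widehat M$ of at most $K$ members of $\mathcal F$. For every mixture $M$ of $K$ members of $\mathcal F$, we have*
$$\mathbb E\,\Delta(\widehat M,M)\le65\,W(P,M)+104\min\big\{d(M),\ \lambda\sqrt{b\,d(M)}\big\}+\varepsilon .$$

In other words, if some mixture explains the data, then the learned components can be moved onto its components at a small average cost. We prove the bound with $183\varepsilon$ in place of $\varepsilon$, which suffices after rescaling.

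### 4.1 Pairing the Voters

We draw $n=\lceil K^5N^{2t}/\varepsilon^2\rceil$ votes $x_1,\dots,x_n$. A *pairing* is a nonnegative $n\times n$ matrix $\pi$ in which each row and each column sums to $1/n$, and
$$\textstyle\sum_i\max_j\pi_{ij}\le K/n.\tag{2}$$
We view $\pi$ as the distribution of a pair $(I,J)$ of voters. Condition (2) prevents the voters from being paired only with themselves or with a few others.

A *solution* consists of a pairing $\pi$, vectors $h_{ij}\in[-1,1]^N$, and numbers $u_{ij}\in[\varepsilon/n^2,N]$, for $i,j\in[n]$. Its *cost* is
$$\Phi_x(\pi,h,u)=\sum_{i,j}\big\|\pi_{ij}(x_i-x_j)-h_{ij}\big\|_1+\sum_{i,j}u_{ij}+K^2\max_{\tilde{\mathbb E}}\sum_{i,j}\frac{\tilde{\mathbb E}\langle v,h_{ij}\rangle^t}{u_{ij}^{\,t-1}} .\tag{3}$$
Intuitively, $h_{ij}/\pi_{ij}$ is the part of $x_i-x_j$ that we attribute to independent noise, and $u_{ij}/\pi_{ij}$ is the scale of this noise. The algorithm has four steps:

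1. Find a solution $(\pi,h,u)$ whose cost is within $\varepsilon$ of the minimum.
2. For each voter $i$, compute the *denoised vote* $z_i=n\sum_j\pi_{ij}x_j$.
3. For each $i$, find a mean vector $f_i$ of a member of $\mathcal F$ that is $\ell_1$-closest to $z_i$.
4. Run a $4$-approximation algorithm for metric $K$-median [2], with clients $z_i$, facilities $f_i$, and the $\ell_1$ distance. Output the mixture of the open facilities, each weighted by the fraction of the clients that it serves.

The algorithm in Step 4 runs in polynomial time and opens at most $K$ facilities. The total distance from the clients to their nearest open facilities is at most four times the optimum.

Step 1 is a convex program. The solutions form a rational polytope, and each fraction in (3) is the perspective of the convex function from (P2). The maximum in (3) is a semidefinite program of size $N^{O(t)}$ over a bounded set with an explicit interior point, namely the uniform distribution. So we can evaluate $\Phi_x$ to any precision. As $u_{ij}\ge\varepsilon/n^2$, the Lipschitz constant of $\Phi_x$ has polynomially many bits. Thus the ellipsoid method [14] performs Step 1 in time polynomial in $n$ and $N^t$.

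The cost bounds every linear test that depends on the pair only mildly. We say that a random vector $\sigma\in\{-1,1\}^N$ is *light given* a random variable $X$ if there is a function $\omega\ge0$ with $\sum_v\omega(v)\le K^2$ such that $\mathbb P(\sigma=v\mid X)\le\omega(v)$ for all $v$. (This is a bound on maximal leakage [16].) If $\sigma$ takes at most $K^2$ values, then it is light given any variable.

**Lemma 4.2.** *Let $(\pi,h,u)$ be a solution, let $(I,J)\sim\pi$, and let $\sigma$ be light given $(I,J)$. Then, for any votes $x_1,\dots,x_n$, we have $\mathbb E\langle\sigma,x_I-x_J\rangle\le\Phi_x(\pi,h,u)$.*

*Proof.* For each real $a$ and each $u>0$, we have $a\le u+a^t/u^{t-1}$. So, for each $v\in\{-1,1\}^N$,
$$\pi_{ij}\langle v,x_i-x_j\rangle\le\big\|\pi_{ij}(x_i-x_j)-h_{ij}\big\|_1+u_{ij}+\langle v,h_{ij}\rangle^t/u_{ij}^{t-1}.$$
We multiply by $\mathbb P(\sigma=v\mid I=i,J=j)$ and sum over all $v$ and all pairs with $\pi_{ij}>0$. The first two terms give at most the first two sums in (3). The last term is nonnegative, so it gives at most
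$$\sum_v\omega(v)\sum_{i,j}\langle v,h_{ij}\rangle^t/u_{ij}^{t-1}.$$
Evaluation at $v$ is a pseudoexpectation, so this is at most the last term of (3). ∎

### 4.2 A Good Mixture Gives a Cheap Solution

Fix a mixture $M$ with weights $\alpha_k$ and components $D_k\in\mathcal F$, whose mean vectors are $p_k$ and whose diversities are $d_k$. Let
$$\eta=W(P,M),\qquad\Psi=\min\{d(M),\lambda\sqrt{b\,d(M)}\}.$$

Using an optimal coupling, we extend the sample to independent, identically distributed triples $(x_i,y_i,k_i)$. Here $k_i\sim\alpha$, the vote $y_i$ is drawn from $D_{k_i}$, and $\mathbb E\|x_i-y_i\|_1=\eta$. The algorithm sees only the votes $x_i$. We let
$$\hat\eta=\tfrac1n\textstyle\sum_i\|x_i-y_i\|_1,\qquad V_k=\{i:k_i=k\},\qquad n_k=|V_k|,$$
and we omit empty groups from all sums.

The *true pairing* $\pi^*$ has $\pi^*_{ij}=1/(nn_k)$ if $i$ and $j$ belong to the same group $V_k$, and $\pi^*_{ij}=0$ otherwise. Each group contributes $1/n$ to the sum in (2), so $\pi^*$ is indeed a pairing.

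**Lemma 4.3.** *The true pairing extends to a solution whose cost $\Gamma=\Phi_y(\pi^*,h^*,u^*)$ on the votes $y_1,\dots,y_n$ satisfies $\mathbb E\,\Gamma\le2\Psi+3\varepsilon$.*

*Proof.* Let $s_k=\lambda\sqrt{bd_k}$, and call component $k$ *noisy* if $s_k<d_k$. A noisy component satisfies $d_k>\lambda^2b\ge tb$ and $1\le s_k\le N$. If $k$ is noisy and $i,j\in V_k$, we set
$$h^*_{ij}=\pi^*_{ij}(y_i-y_j),\qquad u^*_{ij}=\pi^*_{ij}s_k .$$
For all other pairs, we set $h^*_{ij}=0$ and $u^*_{ij}=\varepsilon/n^2$. These values lie in the required ranges.

In expectation, a component that is not noisy contributes at most $\alpha_kd_k$ to the first sum in (3). A noisy one contributes nothing to the first sum and $\alpha_ks_k$ to the second. Hence these two sums have total expectation at most $\sum_k\alpha_k\min\{d_k,s_k\}+\varepsilon$.

Let $T_k=n_k^{-2}\sum_{i,j\in V_k}(y_i-y_j)^{\otimes t}$. By (P1), the last term of (3) is at most
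$$K^2\sum_{k\text{ noisy}}\frac{n_k}{n}\cdot\frac{\|T_k\|_1}{s_k^{t-1}} .\tag{4}$$
Condition on $k_1,\dots,k_n$. The mean of $T_k$ is $1-1/n_k$ times the tensor from Lemma 3.1. Each entry of $T_k$ is an average of $n_k^2$ variables from $[-1,1]$, and at most $4n_k^3$ ordered pairs of these variables share a voter. So the variance of each entry is at most $4/n_k$, and Lemma 3.1 gives
$$\mathbb E\|T_k\|_1\le(2tbd_k)^{t/2}+2N^t/\sqrt{n_k}=s_k^t/K^2+2N^t/\sqrt{n_k}.$$
Since $\sum_k\sqrt{n_k}\le\sqrt{Kn}$, the expectation of (4) is at most
$$\sum_{k\text{ noisy}}\alpha_ks_k+2K^2N^t\sqrt{K/n}\le\sum_k\alpha_k\min\{d_k,s_k\}+2\varepsilon .$$
Finally, $\sum_k\alpha_k\min\{d_k,s_k\}\le\Psi$ by concavity. ∎

Replacing the votes $y_i$ by the real votes $x_i$ affects only the first sum in (3), and changes it by at most $2\hat\eta$. So the solution from Step 1 satisfies
$$\Phi_x(\pi,h,u)\le2\hat\eta+\Gamma+\varepsilon.\tag{5}$$

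### 4.3 A Cheap Solution Denoises the Votes

The computed pairing need not resemble the true one. Nonetheless, it brings the voters close to their components.

**Lemma 4.4.** *Let $R=\frac1n\sum_i\|z_i-p_{k_i}\|_1$. Then $\mathbb ER\le5\eta+8\Psi+14\varepsilon$.*

*Proof.* Fix the sample of triples. For $i\in V_k$, let $a_i$ be the average of the votes $y_j$ with $j\in V_k$. We first show that if $I$ is a uniformly random voter and $\sigma$ is light given $I$, then
$$\mathbb E\langle\sigma,x_I-a_I\rangle\le\hat\eta+\Gamma.\tag{6}$$
Given $(I,\sigma)$, draw $J^*$ uniformly from the group of $I$. Then $(I,J^*)\sim\pi^*$ and $\sigma$ is light given $(I,J^*)$. By Lemma 4.2,
$$\mathbb E\langle\sigma,y_I-a_I\rangle=\mathbb E\langle\sigma,y_I-y_{J^*}\rangle\le\Gamma .$$
Adding $\mathbb E\langle\sigma,x_I-y_I\rangle\le\hat\eta$ gives (6).

From now on, let $(I,J)\sim\pi$, where $\pi$ is the computed pairing. Both $I$ and $J$ are uniform.

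*Paired voters come from nearby groups.* The vector $\sigma=\operatorname{sgn}(a_I-a_J)$ takes at most $K^2$ values, so both $\sigma$ and $-\sigma$ are light given any variable. We have
$$\|a_I-a_J\|_1=\langle-\sigma,x_I-a_I\rangle+\langle\sigma,x_I-x_J\rangle+\langle\sigma,x_J-a_J\rangle .$$
Applying (6) to the outer terms and Lemma 4.2 to the middle one yields
$$\mathbb E\|a_I-a_J\|_1\le\Phi_x(\pi,h,u)+2(\hat\eta+\Gamma).\tag{7}$$

*Averaging removes the noise.* Let $r_i=\mathbb E[x_J-a_J\mid I=i]$ and $\sigma'=\operatorname{sgn}(r_I)$. We have $\mathbb P(I=i\mid J)\le n\max_j\pi_{ij}$, and by (2) these bounds sum to at most $K$. As $\sigma'$ is a function of $I$, it is light given $J$. So (6), applied to $J$, yields
$$\mathbb E\|r_I\|_1=\mathbb E\langle\sigma',x_J-a_J\rangle\le\hat\eta+\Gamma.\tag{8}$$

Now $z_i-a_i=r_i+\mathbb E[a_J-a_I\mid I=i]$. Combining (5), (7), and (8), we obtain
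$$\tfrac1n\textstyle\sum_i\|z_i-a_i\|_1\le5\hat\eta+4\Gamma+\varepsilon .$$

It remains to take the expectation over the sample. Given the groups, for $i\in V_k$ each coordinate of $a_i-p_k$ has mean zero and variance at most $1/n_k$. Thus $\mathbb E\frac1n\sum_i\|a_i-p_{k_i}\|_1\le N\sqrt{K/n}\le\varepsilon$. The claim follows from $\mathbb E\hat\eta=\eta$ and Lemma 4.3. ∎

*Proof of Theorem 4.1.* Let $e_i=\|z_i-p_{k_i}\|_1$. In each group $V_k$, choose a voter $j$ with the smallest $e_j$. Since $D_k\in\mathcal F$, we have $\|f_j-z_j\|_1\le e_j$. Hence each $i\in V_k$ satisfies
$$\|z_i-f_j\|_1\le e_i+2e_j\le3e_i .$$
So the $K$-median instance has a solution of average cost at most $3R$, and Step 4 finds one of average cost at most $12R$. If $g_i$ is the facility that serves $z_i$, then $\frac1n\sum_i\|g_i-p_{k_i}\|_1\le13R$.

This means that $\Delta(\widehat M,M')\le13R$, where $M'$ has components $D_k$ and weights $n_k/n$. Moreover,
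$$\mathbb E\,\Delta(M',M)\le N\sum_k\mathbb E|n_k/n-\alpha_k|\le N\sqrt{K/n}\le\varepsilon,$$
where the sum runs over all $k\in[K]$. By Lemma 4.4, $\mathbb E\,\Delta(\widehat M,M)\le65\eta+104\Psi+183\varepsilon$. ∎

### 4.4 Absolute and Relative Distances

*Proof of Theorem 1.1.* Let $b=1$ and let $M$ be an optimal mixture. The function $d\mapsto\min\{d,\lambda\sqrt d\}$ is nondecreasing and subadditive. So, for each $q$, Lemma 3.2 gives
$$\Psi\le4\,\mathrm{OPT}_K+2\lambda\sqrt{\mathrm{base}_q(P)+\ln q}.$$
By (1), Theorem 4.1, and the triangle inequality,
$$\mathbb E\,W(P,\widehat M)\le O\Big(\mathrm{OPT}_K+\sqrt t\,K^{2/t}\sqrt{\mathrm{base}_q(P)+\ln q}\Big)+\varepsilon.\tag{9}$$
It remains to take $q=1$ and note that $\mathrm{base}_1(P)\le2\ell$. ∎

Combining (9) with Proposition 2.1, we get a guarantee for the metric used in the experiments of [11].

**Corollary 4.5.** *Fix $\gamma>0$. In time polynomial in $m$ and $K$, we can learn a mixture $\widehat M$ of at most $K$ IAMs such that, for each $q$ with $\mathrm{base}_q(P)\ge1+\ln q$,*
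$$\frac{\mathbb E\,\mathrm{abs}_q(P,\widehat M)}{\mathrm{base}_q(P)}\le1+O\!\left(\frac{\mathrm{OPT}_K}{\mathrm{base}_q(P)}\right)+O_\gamma\!\left(\frac{K^\gamma}{\sqrt{\mathrm{base}_q(P)}}\right).$$

## 5 Why the Additive Error Is Needed

Let us first see that the additive term is not caused by a shortage of data.

**Remark 5.1.** The minimum distance method of Yatracos [26] achieves error $3\,\mathrm{OPT}_K+O(\varepsilon)$ from $\mathrm{poly}(m,K,1/\varepsilon)$ votes, in exponential time. By rounding the parameters, we obtain an $\varepsilon$-net of $\exp(O(Km\log(Km/\varepsilon)))$ mixtures. For each pair of them, we fix a $1$-Lipschitz function that witnesses their distance. By Hoeffding's inequality, with high probability the sample estimates the means of all these functions within $\varepsilon$. A member of the net with the smallest maximum deviation from these estimates is then within $2\,\mathrm{OPT}_K+O(\varepsilon)$ of the best member.

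A *statistical query* (SQ) algorithm [18] with tolerance $\tau$ adaptively submits functions $f$ from votes to $[-1,1]$. For each of them it receives some number within $\tau$ of $\mathbb E_Pf$. Methods that use the data only through averages, such as expectation maximization and the method of moments, are of this kind. Tolerance $\tau$ corresponds to a sample of about $\tau^{-2}$ votes.

**Theorem 5.1.** *Fix an integer $t\ge2$, let $m$ be sufficiently large, and let $m<K\le m^t$. Consider a randomized SQ algorithm that makes at most $2^{m^{1/4}}$ queries with tolerance $m^{-t/8}$ and outputs an arbitrary approval culture $Q$. There are a culture $P$, a mixture $M$ of $K$ Hamming models, and a valid way of answering the queries such that*
$$W(P,M)\le3\sqrt m\,K^{-1/4},$$
*but with probability at least $0.9$,*
$$W(P,Q)\ge\tfrac15\sqrt m\,K^{1/(4t)}.$$

In other words, additive error $O(K^\gamma\sqrt\ell)$ requires tolerance $m^{-\Omega(1/\gamma)}$ or superpolynomially many queries. This remains true if the approximation factor may be as large as $K^{1/4}$ and the output need not be a mixture.

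*Proof.* We encode votes as points of $\{-1,1\}^m$. Densities, norms, and Fourier coefficients refer to the uniform distribution $U$, and $x^S=\prod_{c\in S}x_c$. We use the hypercontractive inequality [23, Chapter 9]: for each real $r\ge2$,
$$\|f\|_r^2\le\textstyle\sum_S(r-1)^{|S|}\hat f(S)^2.\tag{10}$$

*The mixture.* Let $\delta=K^{1/(4t)}/\sqrt m\le m^{-1/4}$. Draw $s_1,\dots,s_{K-1}\sim U$ independently, and let
$$L(x)=\frac1{K-1}\sum_k\prod_c(1+\delta s_{k,c}x_c).$$
Each product is the density of a Hamming model, and so is the constant $1$. Let $M$ be the mixture with density $(1+L)/2$.

Let $g$ be the part of $L$ of degrees $1,\dots,t$. For $S\ne\emptyset$, the coefficient $\hat L(S)$ is $\delta^{|S|}$ times an average of $K-1$ independent random signs. Hence
$$\mathbb E_s\|g\|_2^2=\frac1{K-1}\sum_{j=1}^t\binom mj\delta^{2j}\le\frac{(e-1)\sqrt K}{K-1}\le2K^{-1/2}.$$
Call $s=(s_1,\dots,s_{K-1})$ *good* if $\|g\|_2\le10K^{-1/4}$. This happens with probability at least $0.98$.

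*The culture.* We obtain $P$ by nearly erasing the low-degree part of $M$. Let $g_0$ be $g$ clipped to $[-\frac12,\frac12]$, and let $\bar g=g_0-\mathbb E_Ug_0$. Then $|\bar g|\le1$, $\mathbb E_U\bar g=0$, and $\|\bar g\|_2\le\|g\|_2$. So $(1+L-\bar g)/2$ is a density, and we let $P$ be the corresponding culture.

By the Efron–Stein inequality, each $1$-Lipschitz function has variance at most $m/4$ under $U$. For good $s$, duality and the Cauchy–Schwarz inequality give
$$W(P,M)\le\tfrac14\sqrt m\,\|\bar g\|_2\le3\sqrt m\,K^{-1/4}.$$
Using $\mathbb E_Ug=0$ and (10), for good $s$ we also have
$$\mathbb E_U|g-\bar g|\le2\,\mathbb E_U\big[|g|\mathbf 1_{|g|>1/2}\big]\le\mathbb E_U|2g|^t\le\big(2(t-1)^{t/2}\|g\|_2\big)^t\le m^{-t/8}.\tag{11}$$

*The queries.* We answer a query $f$ with $\mathbb E_Uf$ whenever this is valid, and with $\mathbb E_Pf$ otherwise. Fix the coins of the algorithm and consider the run in which each answer is $\mathbb E_Uf$. Its queries and its output $Q$ do not depend on $s$.

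For one such query $f$, let $\psi(x)=\sum_{|S|>t}\delta^{|S|}\hat f(S)x^S$. Then
$$\mathbb E_Pf-\mathbb E_Uf=\frac12\cdot\frac1{K-1}\sum_k\psi(s_k)+\frac12\,\mathbb E_U[f(g-\bar g)].$$
For $r=m^{1/4}$, inequality (10) gives $\|\psi\|_r\le(r\delta^2)^{(t+1)/2}\le m^{-(t+1)/8}$. By the inequalities of Minkowski and Markov, the average of the values $\psi(s_k)$ exceeds $m^{-t/8}$ in absolute value with probability at most $m^{-r/8}$. There are at most $2^r$ queries. Hence, by (11), with probability at least $0.98-o(1)$ the tuple $s$ is good and the actual run coincides with the one above.

*The output.* The function
$$F(x)=\tfrac12\max\{0,\langle s_1,x\rangle,\dots,\langle s_{K-1},x\rangle\}$$
is nonnegative and $1$-Lipschitz. Under the $k$-th product in $L$, the mean of $\langle s_k,x\rangle$ is $\delta m$, so $\mathbb E_MF\ge\delta m/4$.

For a fixed $x$, the standard bound on the maximum of subgaussian variables gives $\mathbb E_sF(x)\le\sqrt{m\ln K}=o(\delta m)$. As $Q$ does not depend on $s$, we have $\mathbb E_QF\le\delta m/40$ with probability $1-o(1)$. For good $s$ we also have $W(P,M)\le\delta m/40$. In that case,
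$$W(P,Q)\ge\mathbb E_MF-\mathbb E_QF-W(P,M)\ge\delta m/5 .$$

Thus, with probability at least $0.9$ over $s$ and the coins, $s$ is good and the algorithm has the stated error. By averaging, some fixed good $s$ satisfies the theorem. ∎

## 6 Ordinal Elections

Let us now assume that the voters rank the candidates. The *swap distance* between two rankings is the number of pairs that they order differently, and $W_{\mathrm{swap}}$ is the corresponding Wasserstein distance. We consider two kinds of components:

- In a *Mallows model* with parameter $\phi\in[0,1]$, the probability of a ranking is proportional to $\phi^j$, where $j$ is its swap distance from a central ranking.
- In an *independent utility model*, each candidate draws a utility from its own atomless distribution, and the candidates are ranked by decreasing utility. The Plackett–Luce and Thurstone models are special cases.

**Theorem 6.1.** *Let $P$ be an arbitrary distribution over rankings. For each even $t\ge2$, in time $m^{O(t)}\mathrm{poly}(K)$ we can learn a mixture $Q$ of at most $K$ independent utility models such that*
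$$\mathbb E\,W_{\mathrm{swap}}(P,Q)=O\Big(W_{\mathrm{swap}}(P,M)+\big(\sqrt t\,K^{2/t}+\sqrt{\log m}\big)\,m^{3/2}\Big)$$
*for every mixture $M$ of $K$ Mallows or independent utility models.*

Swap distances range up to $\binom m2$. So, if $K$ is polynomial in $m$, the additive term is a vanishing fraction of this range already for a suitable constant $t$.

We represent a ranking by the vector of the candidates' positions, which is a vote with $b=m$. For rankings, $\mathrm{ham}$ is then Spearman's footrule, which lies between the swap distance and twice the swap distance [5]. Positions are not independent. However, Theorem 4.1 tolerates misfit, so it suffices to show that they are nearly so.

**Lemma 6.2.** *For each Mallows or independent utility model $D$, there is an ISM $D'$ such that $W(D,D')=O(m^{3/2}\sqrt{\log m})$.*

*Proof.* First consider an independent utility model. For each candidate $c$, let $S_c$ be the position that $c$ gets if we keep its utility and redraw all the others, using separate randomness for each $c$. The variables $S_c$ are independent. Given the utility of $c$, its true position and $S_c$ are independent and identically distributed, with variance at most $m/4$. So they differ by at most $\sqrt m$ in expectation, and the total distance is at most $m^{3/2}$.

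Next consider a Mallows model with central ranking $1,\dots,m$. We generate a ranking by letting candidates $i=1,\dots,m$, in turn, take the $G_i$-th smallest free position. The variables $G_i\in[m-i+1]$ are independent, and $\mathbb P(G_i=j)$ is proportional to $\phi^{j-1}$. This gives the Mallows model because the number of inversions is $\sum_i(G_i-1)$.

Let $S_i$ be the position that $i$ gets if we keep $G_i$ and redraw $G_1,\dots,G_{i-1}$, using separate randomness for each $i$. The variables $S_i$ are independent, so they define an ISM $D'$.

Let $F_i$ be the distribution function of $G_i$. Let $Z_{i,r}$ be the number of free positions in $[r]$ just before $i$ is placed. Candidate $i$ lands in $[r]$ if and only if $G_i\le Z_{i,r}$. Hence, if primes refer to a second, independent run,
$$W(D,D')\le\sum_{i,r}\mathbb E|H_{i,r}|,\qquad\text{where }H_{i,r}=F_i(Z_{i,r})-F_i(Z'_{i,r}).$$

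Fix $r$. Let $X_i=Z_{i,r}-Z'_{i,r}$, and let $B_i$ indicate that $i$ lands in $[r]$. Then $X_{i+1}=X_i-(B_i-B'_i)$ and $X_1=X_{m+1}=0$. Given the earlier steps, the mean of $B_i-B_i'$ is $H_{i,r}$. Expanding $X_{i+1}^2$ and summing over $i$ gives
$$2\sum_i\mathbb E[X_iH_{i,r}]=\sum_i\mathbb P(B_i\ne B_i').$$
The function $F_i$ is nondecreasing, with increments at most $\kappa_i=\mathbb P(G_i=1)$. Thus $X_iH_{i,r}\ge H_{i,r}^2/\kappa_i$. Summing over $r$, we obtain
$$\sum_{i,r}\mathbb E H_{i,r}^2/\kappa_i\le d/2,$$
where $d$ is the expected footrule distance between the two runs. By the Cauchy–Schwarz inequality, $W(D,D')^2\le\frac12\,md\sum_i\kappa_i$.

For $j=m-i+1$, we have $\kappa_i=1/(1+\phi+\dots+\phi^{j-1})\le1-\phi+1/j$. Hence $\sum_i\kappa_i\le m(1-\phi)+1+\ln m$. Clearly $d\le m^2$. Also, $d$ is at most four times the expected number of inversions, and $(1-\phi)\,\mathbb E[G_i-1]\le1$, so $(1-\phi)d\le4m$. Altogether, $W(D,D')^2\le\frac12m^3(5+\ln m)$. ∎

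*Proof of Theorem 6.1.* By Lemma 6.2, there is a mixture $M'$ of $K$ ISMs with
$$W(P,M')\le2\,W_{\mathrm{swap}}(P,M)+O(m^{3/2}\sqrt{\log m}).$$
We apply Theorem 4.1 to the family of all ISMs, with $b=m$ and $\varepsilon=\frac12$. As $d(M')\le m^2$, we obtain a mixture $\widehat M$ with
$$\mathbb E\,W(P,\widehat M)\le66\,W(P,M')+104\lambda m^{3/2}+\tfrac12 .$$

To sample from $Q$, we draw a vote $y\sim\widehat M$ and rank the candidates by increasing score, breaking ties uniformly at random. This is a mixture of independent utility models. Sorting produces a ranking whose position vector is $\ell_1$-closest to $y$. So its distance from any ranking $x$ is at most $2\,\mathrm{ham}(x,y)$. Therefore $W_{\mathrm{swap}}(P,Q)\le W(P,Q)\le2\,W(P,\widehat M)$. ∎

## 7 Summary

We have shown that mixtures of any number of IAMs can be fitted to arbitrary approval data in polynomial time, within a constant factor of the best fit and an additive error of order $K^\gamma\sqrt\ell$. Up to these losses, a poor fit can now be attributed to the model class.

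The result is asymptotic. We did not optimize the constants or the sample size, and we do not claim that the algorithm is practical for the elections studied in [11]. Our algorithm works directly with a sample, so it matches the lower bound in the usual sense, in which tolerance $\tau$ stands for $\tau^{-2}$ votes. The lower bound concerns only SQ algorithms and uses a small amount of misfit, so it does not rule out better accuracy when the votes come exactly from a mixture.
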